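\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\A}{{\bf A}}\newcommand{\B}{{\bf B}}\newcommand{\K}{{\bf K}}
\newcommand{\PP}{{\bf P}}\newcommand{\Sm}{{\bf S}}\newcommand{\T}{{\bf T}}
\newcommand{\W}{{\bf W}}\newcommand{\Z}{{\bf Z}}\newcommand{\Hm}{{\bf H}}
\newcommand{\x}{{\bf x}}\newcommand{\y}{{\bf y}}
\newcommand{\f}{{\bf f}}\newcommand{\g}{{\bf g}}
\newcommand{\uu}{{\bf u}}\newcommand{\vv}{{\bf v}}
\newtheorem{Tm}{Theorem}[section]
\newtheorem{Cr}[Tm]{Corollary}
\newtheorem{re}[Tm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Sparse matrices that precondition to optimal restricted isometries of nearly linear order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A matrix with $n$ columns, the restricted isometry property of order $s$ and the
optimal number of rows cannot be sparse once $n/s$ exceeds a fixed power of $\ln n$.
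In this paper, we show that preconditioning removes this obstruction when $s$ is
nearly linear in $n$. For $s=n^{1-o(1)}$, we give a randomized construction of a
matrix $\A$ with $O(s\ln(en/s))$ rows and $n^{o(1)}$ nonzero entries in every row
and column, such that $\PP\A$ has the restricted isometry property of order $s$ for
a nonsingular matrix $\PP$. For every $\varepsilon>0$ there is $\alpha>0$ such that
$n^\varepsilon$ nonzero entries suffice when $s\ge n^{1-\alpha}$ and $n$ is large,
and the constant in the number of rows does not depend on $\varepsilon$. Hence
$\ell^1$-minimization with these sparse matrices has the optimal $\ell^2/\ell^1$
error bound, with measurement noise amplified by a factor $n^{o(1)}$ or
$O(n^\varepsilon)$ respectively. We also obtain Euclidean sections of the $\ell^1$
ball, of proportional dimension and constant distortion, that are defined by integer
equations in $\exp(O(\sqrt{\ln n}\,(\ln\ln n)^{3/2}))$ variables each. Conversely,
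for matrices with at most $n/2$ rows, we show that the noise amplification cannot
stay bounded when rows and columns have $s^{o(1)}$ nonzero entries, and that such
Euclidean sections cannot be defined by bounded integer entries with boundedly many
nonzero entries per row and column.
\end{abstract}

\section{Introduction}

Let $\A$ be a real matrix of size $m\times n$ with $m\le n$, and let
${\bf z}=\A\x+{\bf n}$ be measurements of a signal $\x\in\RR^n$ with
$\|{\bf n}\|_2\le\epsilon$. We are interested in recovering $\x$ by solving
\begin{equation}\label{bp}
\min\|\y\|_1\quad\text{subject to}\quad\|\A\y-{\bf z}\|_2\le\epsilon .
\end{equation}
Let $\x_s$ keep the $s$ largest components of $\x$ in absolute value, and set
$\sigma_s(\x)=\|\x-\x_s\|_1$. Sun \cite{sun} introduced the {\em sparse approximation
property of order $s$}, whose Euclidean form is
\begin{equation}\label{sap}
\|\x_s\|_2\le D\|\A\x\|_2+\beta\,\frac{\sigma_s(\x)}{\sqrt s}
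\quad\text{for all }\x\in\RR^n .
\end{equation}
By \cite[Theorem 1.1]{sun}, if $2s\le m$ and \eqref{sap} holds with $\beta<1$, then
every solution $\x^*$ of \eqref{bp} obeys the {\em $\ell^2/\ell^1$ error bound}
\begin{equation}\label{error}
\|\x^*-\x\|_2\le\frac{2(3+\beta)}{1-\beta}\,D\epsilon
+\frac{2(1+\beta)^2}{1-\beta}\,\frac{\sigma_s(\x)}{\sqrt s}.
\end{equation}
The usual way to verify \eqref{sap} is to show that the {\em restricted isometry
constant} $\delta_{2s}(\A)$ is small \cite{ct}. Here $\delta_s(\A)$ is the maximum of
$|\,\|\A\x\|_2^2-1|$ over unit vectors $\x$ with at most $s$ nonzero components.
Dense random matrices achieve this with $O(s\ln(en/s))$ rows, which is the optimal
order \cite{fpru}.

Call the largest number of nonzero entries in a row or column of a matrix its
{\em weight}. When the weight is small, each measurement reads few components of the
signal, and a change in one component affects few measurements. This paper asks
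whether small weight is compatible with \eqref{sap} and the optimal number of rows.

The known results point to a negative answer. Adjacency matrices of expanders satisfy
the $\ell^1$ form of \eqref{sap} \cite{bgiks,sun}, but a zero-one matrix cannot be a
multiple of a restricted isometry unless $m$ is at least of order $\min(s^2,n)$
\cite{chandar}. For general entries, Nelson and Nguyen \cite[Theorem 13]{nn} proved
that if $s\ge2$, $\delta_s(\A)$ is below a small absolute constant, $m=O(s\ln(n/s))$
and $m<n/(64\log^3n)$, then some column has $\Omega(s\ln(n/s))$ nonzero entries.

When $s$ is proportional to $n$, the question is whether sparse equations can define a
Euclidean section of the $\ell^1$ ball in the sense of Kashin \cite{kashin,gg}. This
line of work began with Guruswami, Lee and Razborov \cite{glr}. The constructions in
\cite{glw,is} have weight $O(n^\varepsilon)$, but their distortion bounds grow at
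least exponentially in $1/\varepsilon$. Guruswami, Manohar and Mosheiff \cite{gmm}
showed that null spaces of random sparse biregular sign matrices are not Euclidean
sections. As far as we know, no matrices of weight $n^{o(1)}$ were known to define
Euclidean sections of proportional dimension and constant distortion.

Sun observed that \eqref{sap} survives multiplication on the left by a nonsingular
matrix, with the same $\beta$, while the restricted isometry property does not. He
suggested that such preconditioning might produce new measurement matrices
\cite[Remark 3.4]{sun}; see also \cite{ccw}. We show that it produces sparse ones.

We write $\|\cdot\|$ for the operator norm on $\ell^2$. The letters $C$ and $c$ denote
positive absolute constants that may change from line to line. For $n\ge16$ and
$1\le s\le n$, put
\begin{equation}\label{Delta}
\lambda=\ln\frac ns+\ln\ln n,\qquad
\Delta(n,s)=\exp\Big(C_0\sqrt{\lambda\ln n}\;\ln\Big(2+\frac{\ln n}{\lambda}\Big)\Big),
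\end{equation}
where $C_0$ is a sufficiently large absolute constant. We have $1\le\lambda\le2\ln n$,
and differentiation in $\lambda$ shows that $\Delta(n,s)$ decreases as $s$ increases.

\begin{Tm}\label{main}
Let $n\ge16$, $1\le s\le n$ and $0<\delta\le1/2$. There are an integer
$$m\le\min\{n,\ C\delta^{-2}s\ln(en/s)\},$$
an $m\times n$ integer matrix $\Z$ and a positive definite $m\times m$ matrix $\PP$
such that the following hold for $\A=\Z/\|\Z\|$.
\begin{itemize}
\item[(i)] The weight of $\Z$ and the absolute values of its entries are at most
$\Delta(n,s)$.
\item[(ii)] $\delta_s(\PP\A)\le\delta$.
\item[(iii)] $\|\PP\|\le\Delta(n,s)$ and $\|\PP^{-1}\|\le\sqrt{2/\delta}$.
\end{itemize}
\end{Tm}

The theorem has content when $\ln(n/s)$ is a small fraction of $\ln n$. For smaller
$s$ the bound $\Delta(n,s)$ exceeds $n$. From \eqref{Delta} we read off three ranges.
\begin{itemize}
\item For every $\varepsilon>0$ there is $\alpha>0$ such that
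$\Delta(n,s)\le n^\varepsilon$ when $s\ge n^{1-\alpha}$ and $n$ is large.
\item If $s=n^{1-o(1)}$, then $\Delta(n,s)=n^{o(1)}$.
\item If $s\ge n/(\ln n)^{O(1)}$, then
$\Delta(n,s)=\exp(O(\sqrt{\ln n}\,(\ln\ln n)^{3/2}))$.
\end{itemize}
For example, let $s=\lfloor n/(\ln n)^5\rfloor$ and let $\delta$ be a small constant.
By \cite{nn}, the matrix $\PP\A$ must have a column with $n^{1-o(1)}$ nonzero entries.
The matrix $\A$ has the same size and the same null space, and its weight is
$n^{o(1)}$.

\begin{Cr}\label{cor.sap}
Let $n\ge16$, $2\le2s\le n$ and $0<\beta<1$. There is a matrix $\A$ with $n$ columns,
at most $C\beta^{-4}s\ln(en/s)$ rows, $\|\A\|=1$ and weight at most $\Delta(n,s)$ such
that
\begin{equation}\label{strongsap}
\|\x\|_2\le2\Delta(n,s)\|\A\x\|_2+\beta\,\frac{\sigma_s(\x)}{\sqrt s}
\quad\text{for all }\x\in\RR^n .
\end{equation}
In particular, for $\beta=1/2$ every solution of \eqref{bp} satisfies
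$\|\x^*-\x\|_2\le28\Delta(n,s)\epsilon+9\sigma_s(\x)/\sqrt s$.
\end{Cr}

The distortion in the next corollary has the optimal order found by Garnaev and
Gluskin \cite{gg}.

\begin{Cr}\label{cor.kashin}
Let $0<\eta\le1/2$ and let $n$ be sufficiently large in terms of $\eta$. There is an
integer matrix $\Z$ with $n$ columns and at most $\eta n$ rows, whose weight and
entries are bounded by $\exp(C\sqrt{\ln n}\,(\ln\ln n)^{3/2})$, such that
$$\|\x\|_1\le\sqrt n\,\|\x\|_2\le C\sqrt{\eta^{-1}\ln(1/\eta)}\;\|\x\|_1
\quad\text{whenever }\Z\x={\bf0}.$$
\end{Cr}

With one more logarithmic factor in the number of rows, the measurement matrix can be
the adjacency matrix of a bipartite graph. Thus the lower bound of \cite{chandar} also
fails after preconditioning.

\begin{Cr}\label{cor.binary}
For every $\varepsilon\in(0,1)$ there is $\alpha>0$ such that the following holds for
all large $n$. If $n^{1-\alpha}\le s\le n$ and $0<\delta\le1/2$, then there are a
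zero-one matrix ${\bf\Phi}$ with $n$ columns, at most $C\delta^{-2}s(\ln n)^2$ rows and
weight at most $n^\varepsilon$, and a nonsingular matrix $\PP$, such that
$\delta_s(\PP{\bf\Phi})\le\delta$.
\end{Cr}

The rest of the paper is arranged as follows. In Section \ref{walsh.sec} we write a
large submatrix of the Walsh matrix as a sparse matrix plus a correction whose rows
are spanned by very few sparse vectors. In Section \ref{rip.sec} we show that the
entrywise product of a sign matrix of small norm and a random matrix of low rank is a
restricted isometry with the optimal number of rows. Such a product keeps the sparse
part sparse, and it multiplies the number of spanning vectors only by the rank. This
gives Theorem \ref{main}. Section \ref{lower.sec} contains two converse results. All
proofs are given in the appendix.

\section{Walsh matrices and sparse matrices}\label{walsh.sec}

Let $1\le h\le w$ be integers. Let $\Hm$ be the square matrix indexed by the
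$w$-element subsets of $\{1,\dots,2w\}$ with entries
$$\Hm(Y,X)=(-1)^{\#(X\cap Y)} .$$
It is a submatrix of the Walsh matrix of order $4^w$, so $\|\Hm\|\le2^w$. Let $\W$ be
the inclusion matrix whose rows are indexed by the $(w-h)$-element subsets $U$ and
whose columns are indexed by the $w$-element subsets $X$. That is, $\W(U,X)=1$ if
$U\subset X$, and $\W(U,X)=0$ otherwise. Put $\Theta=(2ew/h)^h$.

\begin{Tm}\label{walsh}
The matrix $\W$ has weight at most $\Theta$ and at most $e^{-h^2/(2w)}\binom{2w}{w}$
rows. Moreover,
\begin{equation}\label{decomp}
\Hm=(-2)^{w-h+1}\Sm+\K_0\W ,
\end{equation}
where $\Sm$ is an integer matrix of weight at most $\Theta^2$ whose entries are at most
$\Theta$ in absolute value, and $\|\K_0\|\le2^{w+1}\Theta^3$.
\end{Tm}

\begin{re}{\rm
Alman and Williams \cite{aw} proved that the Walsh matrix is the sum of a sparse matrix
and a matrix of low rank, and \eqref{decomp} uses their idea of matching parity with a
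polynomial on most of its range. Low rank alone is not enough for us, because the
correction also has to be measured and its rows are dense. This is the difference
between inner and outer dimension discussed in \cite{dgw}. On sets of a fixed size, all
polynomials of the relevant degree lie in the row space of the sparse matrix $\W$.
}\end{re}

\section{Entrywise products and restricted isometry property}\label{rip.sec}

Let $\T=(T_{kj})$ be an $m\times n$ matrix with entries $\pm1$. Let
$\g_1,\dots,\g_m,\f_1,\dots,\f_n$ be independent and uniformly distributed in
$\{-1,1\}^L$, and define $\B=(B_{kj})$ by
\begin{equation}\label{B}
B_{kj}=\frac{T_{kj}\langle\g_k,\f_j\rangle}{\sqrt{Lm}} .
\end{equation}

\begin{Tm}\label{rip}
There is an absolute constant $C_1\ge1$ with the following property. Let $n\ge2$,
$1\le s\le n$, $0<\delta\le1/2$ and $\tau\ge\|\T\|^2$. If
$$C_1\delta^{-2}s\ln(en/s)\le m\le n\quad\text{and}\quad
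L\ge C_1\delta^{-2}(\tau/m)^2(\ln(en))^9,$$
then $\delta_s(\B)\le\delta$ with probability at least $1-1/n$.
\end{Tm}

\begin{re}{\rm
The point of Theorem \ref{rip} is that all extra logarithmic factors fall on the rank
$L$ and none on the number $m$ of rows. Its ingredients have precedents. Random column
signs were combined with the Walsh matrix by Ailon and Chazelle \cite{ac}. Nelson,
Price and Wootters \cite{npw} reduced the number of rows of structured restricted
isometries by adding rows with random signs. The uniform estimate in Step 1 of our
proof is close in spirit to the work of Cherapanamjeri and Nelson \cite{cn}.
}\end{re}

\section{Weight and sparse approximation property}\label{lower.sec}

The next theorem shows that neither the constant $D$ in Corollary \ref{cor.sap} nor the
bound on the weight and entries in Corollary \ref{cor.kashin} can be replaced by a
constant.

\begin{Tm}\label{lower}
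Let $m\le n/2$ and $d\ge2$.
\begin{itemize}
\item[(i)] If an $m\times n$ matrix $\A$ with $\|\A\|\le1$ and weight at most $d$
satisfies \eqref{sap} for some $D,\beta>0$, then $s<2d^{2\lceil D\rceil}$.
\item[(ii)] For every $\gamma\ge1$ there are $c_\gamma>0$ and $n_\gamma$ such that the
following holds for $n\ge n_\gamma$. If an $m\times n$ integer matrix $\Z$ has weight at
most $d$ and entries in $[-d,d]$, and $\sqrt n\|\x\|_2\le\gamma\|\x\|_1$ whenever
$\Z\x={\bf0}$, then $d\ge(\ln n)^{c_\gamma}$.
\end{itemize}
\end{Tm}

\begin{re}{\rm
By (i), a bounded constant $D$ forces weight $s^{\Omega(1)}$. So when $m\le n/2$ and the
weight is $s^{o(1)}$, the preconditioner in Theorem \ref{main} must have unbounded
norm. The proof of (ii) bounds the number of small singular values of an integer matrix
by the determinant argument of L\"uck \cite{luck}. Integrality is also used in
\cite{gprw} to prove lower bounds for sparse factorizations.
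}\end{re}

\section{Conclusions and final remarks}

We have shown that, for $s=n^{1-o(1)}$, a restricted isometry of order $s$ with the
optimal number of rows can share its null space with a matrix of weight $n^{o(1)}$. In
this range the density of optimal restricted isometries comes from the choice of a basis
for the row space, and the $\ell^2/\ell^1$ error bound does not require it. The price is
a factor $n^{o(1)}$ in front of the measurement noise, and some unbounded factor is
unavoidable.

Three questions remain open here. The first is the smallest possible bound on weight and
entries in Corollary \ref{cor.kashin}, which for fixed $\eta$ lies between a power of
$\ln n$ and $\exp((\ln n)^{1/2+o(1)})$. The second is whether preconditioning can reduce
the weight of an optimal restricted isometry when $s$ is much smaller, for instance
$s=\sqrt n$. The third is whether the random signs in \eqref{B}, which are the only
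nonexplicit part of the construction, can be chosen explicitly.

\appendix

\subsection{Proof of Theorem \ref{walsh}}

We use the bound $\sum_{i\le h}\binom Ni\le(eN/h)^h$ for $h\le N$. Each column of $\W$
has $\binom wh\le\Theta$ ones, and each row has $\binom{w+h}{h}\le\Theta$ ones. The
number of rows is
$$\binom{2w}{w-h}=\binom{2w}{w}\prod_{i=1}^h\Big(1-\frac{h}{w+i}\Big)
\le\binom{2w}{w}e^{-h^2/(2w)} .$$

For an integer $u\ge0$ the binomial theorem gives $(-1)^u=\sum_i(-2)^i\binom ui$. Hence
$\Hm=(-2)^{w-h+1}\Sm+{\bf Q}$, where
$$\Sm(Y,X)=\sum_{i=w-h+1}^{w}(-2)^{i-(w-h+1)}\binom{\#(X\cap Y)}{i},\qquad
{\bf Q}(Y,X)=\sum_{i=0}^{w-h}(-2)^i\binom{\#(X\cap Y)}{i}.$$
The matrix $\Sm$ is symmetric and has integer entries. Its entry at $(Y,X)$ vanishes
unless $\#(X\setminus Y)<h$, so its weight is at most
$\sum_{i<h}\binom wi^2\le\Theta^2$. Also $|\Sm(Y,X)|\le2^h\sum_{i<h}\binom wi\le\Theta$.
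The norm of a matrix is at most its weight times its largest entry in absolute value.
Therefore $\|\Sm\|\le\Theta^3$ and $\|{\bf Q}\|\le2^w+2^w\Theta^3\le2^{w+1}\Theta^3$.

For a set $I$ with $i\le w-h$ elements,
$$\sum_{U\supset I}\W(U,X)=\binom{w-i}{h}{\bf1}[I\subset X],$$
and the binomial coefficient is nonzero. So the function $X\mapsto{\bf1}[I\subset X]$
lies in the row space of $\W$. Summing over the $i$-element subsets $I$ of $Y$ shows that
$X\mapsto\binom{\#(X\cap Y)}{i}$ lies there too. Thus every row of ${\bf Q}$ is in the row
space of $\W$, and ${\bf Q}=\K_0\W$ with $\K_0={\bf Q}\W^+$, where $\W^+$ is the
Moore--Penrose inverse.

By the spectral theory of the Johnson scheme \cite[Chapter 6]{gm}, the eigenvalues of
$\W\W^t$ are the positive integers $\binom{w-i}{h}\binom{w+h-i}{h}$, $0\le i\le w-h$.
Hence $\|\W^+\|\le1$ and $\|\K_0\|\le\|{\bf Q}\|$.

\subsection{Proof of Theorem \ref{rip}}

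Put
$$\Lambda=\ln(en),\qquad R=10^{-4}\delta m/\Lambda^3,\qquad z=\sqrt{80\Lambda}.$$
Note that $\tau\ge n\ge m$, since each row of $\T$ has norm $\sqrt n$, and that
$\delta^2m\ge C_1\Lambda$.

We use the inequalities of Hoeffding and Bernstein and the standard facts about nets
\cite[Chapters 2 and 4]{vershynin}. We also use convex concentration
\cite[Theorem 6.10]{blm}: if $F$ is convex and $\kappa$-Lipschitz for the Euclidean norm,
and is evaluated at independent uniform signs, then
\begin{equation}\label{convex}
\mathbb P(F>\mathbb EF+t)\le e^{-t^2/(8\kappa^2)},\qquad t>0 .
\end{equation}

Call a vector {\em flat of size $a$} if it has exactly $a\ge1$ nonzero components, each
equal to $\pm a^{-1/2}$. There are at most $(2n)^a$ such vectors in $\RR^n$ or $\RR^m$.
We need the following fact.

\smallskip
(F) {\em Every $\x$ in $\RR^n$ or $\RR^m$ is a combination of flat vectors supported in
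the support of $\x$, with nonnegative coefficients whose sum is at most
$\sqrt\Lambda\,\|\x\|_2$.}
\smallskip

To see this, let $r_1\ge r_2\ge\cdots$ be the absolute values of the components of $\x$,
followed by zeros. Take the flat vector with the signs of $\x$ on its $a$ largest
components, and give it the coefficient $(r_a-r_{a+1})\sqrt a$. The coefficients sum to
$\sum_ar_a(\sqrt a-\sqrt{a-1})\le\|\x\|_2(\sum_{a\le n}1/a)^{1/2}\le\sqrt\Lambda\|\x\|_2$.

For $\x\in\RR^n$ and $\y\in\RR^m$ define vectors in $\RR^L$ by
$$\uu_k(\x)=\frac1{\sqrt L}\sum_{j=1}^nT_{kj}x_j\f_j,\qquad
\vv_j(\y)=\frac1{\sqrt L}\sum_{k=1}^mT_{kj}y_k\g_k .$$
Then
\begin{equation}\label{twoforms}
\sqrt m\,\langle\y,\B\x\rangle=\sum_ky_k\langle\g_k,\uu_k(\x)\rangle
=\sum_jx_j\langle\f_j,\vv_j(\y)\rangle .
\end{equation}

\smallskip
{\em Step 1: uniform control of the conditional variances.} We claim that each of the
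following two events fails with probability at most $1/(10n)$:
\begin{align}
\sum_{k=1}^m\big|\,\|\uu_k(\x)\|_2^2-1\big|&\le R
\quad\text{for all unit vectors }\x\in\RR^n,\label{Ef}\\
\sum_{j=1}^n\big|\,\|\vv_j(\y)\|_2^2-1\big|&\le R
\quad\text{for all unit vectors }\y\in\RR^m.\label{Eg}
\end{align}
We treat \eqref{Ef}. The proof of \eqref{Eg} is the same with $\T$ transposed.

Applying $\|\T\|^2\le\tau$ in each of the $L$ coordinates gives, for arbitrary real
vectors $\f_j$,
\begin{equation}\label{energy}
\sum_k\|\uu_k(\x)\|_2^2\le\frac\tau L\sum_jx_j^2\|\f_j\|_2^2 .
\end{equation}
Let $\xi$ and $\zeta$ be flat vectors in $\RR^n$ with disjoint supports and sizes
$a\le b$, and set
$$F(\xi,\zeta)=\sum_k|\langle\uu_k(\xi),\uu_k(\zeta)\rangle| .$$
Condition on the $\f_j$ with $j$ in the support of $\xi$. By \eqref{energy},
$\sum_k\|\uu_k(\xi)\|_2^2\le\tau$. As a function of the $\f_j$ with $j$ in the support of
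$\zeta$, the quantity $F(\xi,\zeta)$ is a seminorm. By the Cauchy--Schwarz inequality and
\eqref{energy}, its Lipschitz constant is at most $\tau/\sqrt{Lb}$. The conditional second
moment of $\langle\uu_k(\xi),\uu_k(\zeta)\rangle$ is $\|\uu_k(\xi)\|_2^2/L$, so the
conditional mean of $F(\xi,\zeta)$ is at most $\sqrt{m\tau/L}\le\tau/\sqrt L$. By
\eqref{convex},
$$\mathbb P\big(F(\xi,\zeta)>(1+z)\tau/\sqrt L\big)\le e^{-z^2b/8}=(en)^{-10b}.$$
For a given $b$ there are at most $2(2n)^{2b}$ pairs $(\xi,\zeta)$. Hence, outside an
event of probability at most $1/(10n)$, we have $F(\xi,\zeta)\le(1+z)\tau/\sqrt L$ for all
flat vectors with disjoint supports. By (F) and bilinearity,
$F(\x',\x'')\le\Lambda(1+z)\tau/\sqrt L$ for all $\x',\x''$ in the unit ball with disjoint
supports.

Now let $\x$ be a unit vector and let $J$ be a uniformly random subset of
$\{1,\dots,n\}$. Write $\x_J$ for the vector that agrees with $\x$ on $J$ and vanishes
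elsewhere. Since $T_{kj}^2=1$ and $\|\f_j\|_2^2=L$,
$$\|\uu_k(\x)\|_2^2-1=\frac1L\sum_{i\ne j}T_{ki}T_{kj}x_ix_j\langle\f_i,\f_j\rangle
=4\,\mathbb E_J\langle\uu_k(\x_J),\uu_k(\x_{J^c})\rangle .$$
So the sum in \eqref{Ef} is at most
$4\Lambda(1+z)\tau/\sqrt L\le C\tau\Lambda^{3/2}/\sqrt L$. By the assumption on $L$, this
is at most $R$ when $C_1$ is large. This proves the claim.

Fix vectors $\g_k$ for which \eqref{Eg} holds, and let $\|\x\|_2\le1$ and $\|\y\|_2=1$.
The last expression in \eqref{twoforms} is a sum of independent signs whose squared
coefficients add up to $\sum_jx_j^2\|\vv_j(\y)\|_2^2\le1+R\|\x\|_\infty^2$. Hoeffding's
inequality gives
\begin{equation}\label{tail}
\mathbb P\big(|\langle\y,\B\x\rangle|>t\ \big|\ \g_1,\dots,\g_m\big)
\le2\exp\Big(-\frac{t^2m}{2(1+R\|\x\|_\infty^2)}\Big).
\end{equation}
Symmetrically, for unit vectors $\x$ and $\y$, the same bound holds with $\|\y\|_\infty$
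in place of $\|\x\|_\infty$ if we condition on vectors $\f_j$ that satisfy \eqref{Ef}.

\smallskip
{\em Step 2: the rows of bounded variance.} For each set of $s$ coordinates choose a
$1/4$-net of the corresponding unit sphere with at most $9^s$ points. Let $\mathcal N$ be
the union of these nets. Then
$$\ln\#\mathcal N\le s\ln(9en/s)\le4\delta^2m/C_1,$$
and it suffices to prove
\begin{equation}\label{goal}
\big|\,\|\B\x\|_2^2-1\big|\le\delta/2\quad\text{for all }\x\in\mathcal N .
\end{equation}

Condition on vectors $\f_j$ that satisfy \eqref{Ef}. For $\x\in\mathcal N$ let
$E(\x)=\{k:\|\uu_k(\x)\|_2^2>2\}$. By \eqref{Ef}, we have $\#E(\x)\le R$ and
$\sum_{k\in E(\x)}\|\uu_k(\x)\|_2^2\le2R$. Therefore
$$\Big|\sum_{k\notin E(\x)}\|\uu_k(\x)\|_2^2-m\Big|\le3R\le\delta m/8 .$$
The variables $\sqrt m(\B\x)_k=\langle\g_k,\uu_k(\x)\rangle$ with $k\notin E(\x)$ are
independent, have second moments $\|\uu_k(\x)\|_2^2$, and have subgaussian norms at most
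$C$. Bernstein's inequality shows that
\begin{equation}\label{bulk}
\Big|\sum_{k\notin E(\x)}(\B\x)_k^2-1\Big|\le\delta/4
\end{equation}
fails with probability at most $2e^{-c\delta^2m}$. When $C_1$ is large, \eqref{bulk} holds
for all $\x\in\mathcal N$ outside an event of probability at most $1/(10n)$.

\smallskip
{\em Step 3: the remaining rows.} We show that
\begin{equation}\label{rest}
\|(\B\x)_E\|_2\le\sqrt\delta/2
\quad\text{for all }\x\in\mathcal N\text{ and all }E\text{ with }\#E\le R .
\end{equation}
We may assume that $R\ge1$. Write $\x=\x'+\x''$, where $\x'$ consists of the components
with $x_j^2>1/R$. Then $\x'$ has at most $R$ nonzero components, and
$R\|\x''\|_\infty^2\le1$. All failure probabilities in this step refer to failure inside
the events \eqref{Ef} and \eqref{Eg}.

For each set of $\lfloor R\rfloor$ coordinates of $\RR^m$ choose a $1/2$-net of the
corresponding unit sphere with at most $5^R$ points. Their union $\mathcal N'$ satisfies
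$\ln\#\mathcal N'\le R\ln(5m)\le\delta m/1000$. By \eqref{tail}, for $\x\in\mathcal N$ and
$\y\in\mathcal N'$ the inequality $|\langle\y,\B\x''\rangle|\le\sqrt\delta/8$ fails with
probability at most $2e^{-\delta m/256}$. When $C_1$ is large, it holds for all such pairs
outside an event of probability at most $1/(10n)$. In that case
\begin{equation}\label{rest1}
\|(\B\x'')_E\|_2\le\sqrt\delta/4\quad\text{whenever }\#E\le R .
\end{equation}

Next let $\xi\in\RR^n$ and $\zeta\in\RR^m$ be flat vectors, and let $b\le R$ be the larger
of their two sizes. We use \eqref{tail} if $\xi$ has size $b$, and its symmetric version
otherwise. Since $1+R/b\le2R/b$, the inequality
$|\langle\zeta,\B\xi\rangle|\le z\sqrt{R/m}$ fails with probability at most
$2e^{-z^2b/4}=2(en)^{-20b}$. For a given $b$ there are at most $4(2n)^{2b}$ pairs, so the
inequality holds for all of them outside an event of probability at most $1/(10n)$. By
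(F), we then have
$$|\langle\y,\B\x'\rangle|\le\Lambda z\sqrt{R/m}=\sqrt{0.008\,\delta}\le\sqrt\delta/4$$
for every unit vector $\y$ with at most $R$ nonzero components. Together with
\eqref{rest1}, this proves \eqref{rest}.

Combining \eqref{bulk} with \eqref{rest} for $E=E(\x)$ gives \eqref{goal}. The five
exceptional events have total probability less than $1/n$.

\subsection{Proof of Theorem \ref{main}}

Let $\Lambda=\ln(en)$ and $m_0=\lceil4C_1\delta^{-2}s\ln(en/s)\rceil$. If $2m_0\ge n$, we
take $\Z$ and $\PP$ to be the identity matrix of order $n$. So assume that $2m_0<n$.

{\em The restricted isometry.} Let $w$ be the least integer with $\binom{2w}{w}\ge n$. Then
$$\binom{2w}{w}<4n,\qquad\tfrac12\ln n\le w\le2\ln n,\qquad
4^w\le(2w+1)\binom{2w}{w}\le Cn\Lambda .$$
Let $\T$ be any $m_0\times n$ submatrix of $\Hm$, so that $\|\T\|^2\le4^w$, and put
$$L=\big\lceil4C_1\delta^{-2}(4^w/m_0)^2\Lambda^9\big\rceil .$$
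Since $\delta m_0\ge s$, we have $L\le C(n/s)^2\Lambda^{11}$. Hence
\begin{equation}\label{sizes}
\max\{L,\ 4^w/m_0,\ 4nL/m_0\}\le e^{C\lambda}.
\end{equation}
By Theorem \ref{rip} with $\delta/2$ in place of $\delta$, we can fix sign vectors $\g_k$
and $\f_j$ such that the $m_0\times n$ matrix $\B$ in \eqref{B} has
$\delta_s(\B)\le\delta/2$.

Let $h=\lceil C_2\sqrt{\lambda\ln n}\,\rceil$. By \eqref{sizes} and $w\le2\ln n$, we can
choose the absolute constant $C_2\ge1$ so that
\begin{equation}\label{few}
4nL\,e^{-h^2/(2w)}\le m_0 .
\end{equation}
Suppose first that $h>w$. Then $\sqrt{\lambda\ln n}\ge c\ln n$, and so
$\Delta(n,s)\ge\max\{2n,L\}$ for large $C_0$. In this case we take $\Z=\sqrt{Lm_0}\,\B$ and
$\PP=\|\B\|\,{\bf I}$. The conclusions hold because $3/4\le\|\B\|^2\le2n$. From now on
$h\le w$.

{\em The sparse matrix.} Restricting \eqref{decomp} to the rows and columns of $\T$ gives
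$$\T=(-2)^{w-h+1}\Sm'+\K_0'\W',$$
where $\Sm'$, $\K_0'$ and $\W'$ are submatrices of $\Sm$, $\K_0$ and $\W$. For $1\le l\le L$,
let ${\bf G}_l$ be the diagonal matrix formed by the $l$-th components of
$\g_1,\dots,\g_{m_0}$. Let ${\bf F}_l$ be formed in the same way from $\f_1,\dots,\f_n$. Then
$$\sqrt{Lm_0}\,\B=\sum_{l=1}^L{\bf G}_l\T{\bf F}_l
=(-2)^{w-h+1}\Z_0+\sum_{l=1}^L({\bf G}_l\K_0')(\W'{\bf F}_l),$$
where $\Z_0$ has entries $\Sm'_{kj}\langle\g_k,\f_j\rangle$. Thus $\B=\K\Z$ with
$$\Z=\begin{pmatrix}\Z_0\\ \W'{\bf F}_1\\ \vdots\\ \W'{\bf F}_L\end{pmatrix},\qquad
\K=\frac1{\sqrt{Lm_0}}
\begin{pmatrix}(-2)^{w-h+1}{\bf I}&{\bf G}_1\K_0'&\cdots&{\bf G}_L\K_0'\end{pmatrix}.$$
By Theorem \ref{walsh} and \eqref{few}, the integer matrix $\Z$ has $m\le2m_0$ rows. Its
weight is at most $\Theta^2+L\Theta$, and its entries are at most $L\Theta$ in absolute
value. Therefore $\|\Z\|\le2L^2\Theta^3$. Also
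$$\|\K\|^2\le\frac{4^w+L\,4^{w+1}\Theta^6}{Lm_0}\le5\,\Theta^6\,\frac{4^w}{m_0}.$$

{\em The preconditioner.} Let $\A=\Z/\|\Z\|$ and
$$\PP=\Big(\|\Z\|^2\K^t\K+\frac\delta2\,{\bf I}\Big)^{1/2}.$$
Then $\|\PP\A\x\|_2^2=\|\B\x\|_2^2+\frac\delta2\|\A\x\|_2^2$ for every $\x$. Since
$\|\A\|=1$ and $\delta_s(\B)\le\delta/2$, this proves (ii). Clearly
$\|\PP^{-1}\|\le\sqrt{2/\delta}$ and $\|\PP\|\le\|\Z\|\|\K\|+1$.

Finally,
$$\ln\Theta=h\ln\frac{2ew}{h}\le C\sqrt{\lambda\ln n}\,\ln\Big(2+\frac{\ln n}\lambda\Big)
\qquad\text{and}\qquad\lambda\le\sqrt{2\lambda\ln n}.$$
By \eqref{sizes}, the weight of $\Z$, its entries and $\|\PP\|$ are all bounded by
$e^{C\lambda}\Theta^6$. This is at most $\Delta(n,s)$ when $C_0$ is large, which proves (i)
and (iii).

\subsection{Proofs of Corollaries \ref{cor.sap}, \ref{cor.kashin} and \ref{cor.binary}}

For Corollary \ref{cor.sap}, apply Theorem \ref{main} with order $2s$ and
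$\delta=\beta^2/8$, and recall that $\Delta(n,2s)\le\Delta(n,s)$. We follow the block
argument of \cite[Theorem 3.1]{sun}. Split $\x$ into pieces $\x^0=\x_s,\x^1,\x^2,\dots$ of
$s$ components each, in decreasing order of magnitude; the last piece may be shorter. Then
$\sum_{i\ge2}\|\x^i\|_2\le\sigma_s(\x)/\sqrt s$ and
$\|\x^0\|_2+\|\x^1\|_2\le\sqrt2\|\x\|_2$. Since
$|\langle\PP\A\x^i,\PP\A\x^j\rangle-\langle\x^i,\x^j\rangle|\le\delta\|\x^i\|_2\|\x^j\|_2$,
$$\|\x\|_2^2-\|\PP\A\x\|_2^2\le\delta\Big(\sum_i\|\x^i\|_2\Big)^2
\le4\delta\|\x\|_2^2+2\delta\,\frac{\sigma_s(\x)^2}{s}.$$
As $4\delta\le1/2$, we get $\|\x\|_2^2\le2\|\PP\A\x\|_2^2+\beta^2\sigma_s(\x)^2/s$. This and
$\|\PP\|\le\Delta(n,s)$ give \eqref{strongsap}. The last assertion is \eqref{error} with
$\beta=1/2$ and $D=2\Delta(n,s)$.

For Corollary \ref{cor.kashin}, use the integer matrix $\Z$ from the preceding paragraph
with $\beta=1/2$ and $s=\lfloor c\eta n/\ln(1/\eta)\rfloor$. For small $c$ it has at most
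$\eta n$ rows. For large $n$ we have $\lambda\le2\ln\ln n$, which gives the stated bound on
the weight and entries. If $\Z\x={\bf0}$, then \eqref{strongsap} gives
$\|\x\|_2\le\|\x\|_1/\sqrt s$. The other inequality is the Cauchy--Schwarz inequality.

For Corollary \ref{cor.binary}, choose $\alpha$ so that $\Delta(n,s)\le n^{\varepsilon/2}$
for large $n$. Apply Theorem \ref{main} with $\delta/2$, and call the resulting matrices
$\Z$, $\A$ and $\PP_1$. Expand the positive and negative entries of $\Z$ in base two:
$$\Z=\sum_{0\le i\le\log_2n}2^i({\bf\Phi}_i^+-{\bf\Phi}_i^-),$$
where the ${\bf\Phi}_i^\pm$ are zero-one matrices supported in the support of $\Z$. Stack
them to form ${\bf\Phi}$. This multiplies the number of rows and the weight by at most
$2(1+\log_2n)$, and $\PP_1\A=\K_1{\bf\Phi}$ for some matrix $\K_1$. As in the proof of
Theorem \ref{main}, the matrix
$\PP=(\K_1^t\K_1+\frac\delta2\|{\bf\Phi}\|^{-2}{\bf I})^{1/2}$ satisfies
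$\delta_s(\PP{\bf\Phi})\le\delta$.

\subsection{Proof of Theorem \ref{lower}}

For $k\ge1$ let $p_k$ be the polynomial of degree $k$ defined by
$$p_k(\sin^2\theta)=\frac{\sin((2k+1)\theta)}{(2k+1)\sin\theta}.$$
Then $p_k(0)=1$, and $|p_k(t^2)|\le\min\{1,1/((2k+1)t)\}$ for $0<t\le1$.

Let $\A$ be an $m\times n$ matrix with $\|\A\|\le1$ and weight at most $d$. Let ${\bf\Pi}$
be the orthogonal projection onto its null space, and let ${\bf M}=p_k(\A^t\A)$. Then
$\|{\bf M}\|\le1$, and each column of ${\bf M}$ has at most $1+d^2+\dots+d^{2k}\le2d^{2k}$
nonzero entries. Also $\sum_j\|{\bf\Pi e}_j\|_2^2\ge n-m\ge n/2$, where
${\bf e}_1,\dots,{\bf e}_n$ is the standard basis.

(i) Take $k=\lceil D\rceil$, choose $j$ with $\|{\bf\Pi e}_j\|_2^2\ge1/2$, and let
$\x={\bf Me}_j$. Since ${\bf\Pi}\x={\bf\Pi e}_j$, we have $\|\x\|_2\ge1/\sqrt2$. On the other
hand, $D\|\A\x\|_2\le D/(2k+1)<1/2$. By \eqref{sap}, the vector $\x$ must have more than $s$
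nonzero components. Hence $s<2d^{2k}$.

(ii) We have $\|\Z\|\le d^2$, so we may take $\A=\Z/d^2$. Put $\rho=1/(32\gamma^2)$. The
product of the nonzero eigenvalues of $\Z^t\Z$ is, up to sign, a nonzero coefficient of its
characteristic polynomial. So the product of the nonzero singular values of $\Z$ is at
least one. Each of them is at most $d^2$, and therefore at most $\rho n$ of them are smaller
than $d^{-2/\rho}$.

Take $k=\lceil\rho^{-1/2}d^{2+2/\rho}\rceil$. Then all but at most $\rho n$ eigenvalues of
${\bf M}-{\bf\Pi}$ are at most $\sqrt\rho$ in absolute value, and the others are at most one.
Thus the Frobenius norm of ${\bf M}-{\bf\Pi}$ is at most $\sqrt{2\rho n}=\sqrt n/(4\gamma)$.
The vectors ${\bf\Pi e}_j$ lie in the null space and have norm at most one, so
$$\frac{n^{3/2}}{2\gamma}\le\frac{\sqrt n}{\gamma}\sum_j\|{\bf\Pi e}_j\|_2
\le\sum_j\|{\bf Me}_j\|_1+\sum_j\|({\bf M}-{\bf\Pi}){\bf e}_j\|_1
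\le\sqrt2\,nd^k+\frac{n^{3/2}}{4\gamma}.$$
Hence $d^k\ge\sqrt n/(6\gamma)$, and $4k\ln d\ge\ln n$ for large $n$. Since $d\ge2$, the
quantity $4k\ln d$ is bounded by a power of $d$ whose exponent depends only on $\gamma$.
This proves (ii).

\end{document}
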